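# A SHARP THRESHOLD FOR NORM CONVERGENCE OF A SELF-ADAPTIVE ALGORITHM FOR AFFINE EQUILIBRIUM SPLIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* In this paper, we determine how fast the Ishikawa parameters $\eta_n$ in the self-adaptive algorithm of Sun, Lu, Jin and Park must settle to guarantee norm convergence on all solvable affine equilibrium split problems. Under their parameter conditions, a bound $|\eta_n-\eta_*|\leqslant\delta_n$, with $\delta_n\in(0,1]$ nonincreasing, gives this guarantee if and only if

$$\sum_{n=1}^\infty\Big(\frac{\log\log(3/\delta_n)}{n}\Big)^2=\infty .$$

For $\eta_n=\eta_*+a\exp(-e^{n^\beta})$ with small $a>0$, the critical exponent is $\beta=1/2$. Below it, there is a linear problem on which the convergence is only weak. Dividing one residual by $1+\eta_n$ gives norm convergence on solvable affine problems for all admissible parameters.

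*Mathematics subject classification* (2020): 47H05, 47H09, 47J25.

*Keywords and phrases*: Equilibrium split problem, self-adaptive algorithm, Ishikawa parameter, norm convergence, Hardy's inequality.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, $C\subset H_1$ a nonempty closed convex set and $A:H_1\to H_2$ a bounded linear operator. Given bifunctions $\Theta,\psi$ and operators $F:C\to H_1$, $S:H_2\to H_2$, the equilibrium split problem asks for $x^\dagger\in C$ such that $Ax^\dagger\in Fix(S)$ and

$$\Theta(x^\dagger,y)+\langle Fx^\dagger,y-x^\dagger\rangle+\psi(x^\dagger,y)-\psi(x^\dagger,x^\dagger)\geqslant0,\quad\forall y\in C.\tag{1.1}$$

We denote its solution set by $\Omega$. The problem joins the equilibrium problem of Blum and Oettli [4] to the split problems of Censor and Elfving [5] and Censor and Segal [6].

Sun, Lu, Jin and Park [16] treated the case where $S$ is $L$-Lipschitzian and quasi-pseudo-contractive. With $T_r$ the resolvent of $(\Theta,\psi)$, their iteration is

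$$\begin{aligned}
&u_n=T_r(x_n-rFx_n),\qquad v_n=Ax_n-S\big((1-\eta_n)Ax_n+\eta_nSAx_n\big),\\
&w_n=x_n-u_n+A^*v_n,\qquad Q_n=\|x_n-u_n\|^2+\|v_n\|^2,\\
&x_{n+1}=P_C(x_n-\tau_nw_n),\qquad \tau_n=\lambda_nQ_n/\|w_n\|^2 .
\end{aligned}\tag{1.2}$$

The inner step in $v_n$ goes back to Ishikawa [10], and the step size follows López et al. [13] and Yao et al. [18]. Positive parameters are called *admissible* if

$(C_1)$ $\ 0<\eta\leqslant\eta_n<\bar\eta:=1/(1+\sqrt{1+L^2})$;

$(C_2)$ $\ 0<\liminf\lambda_n\leqslant\limsup\lambda_n<\eta$.

For such parameters, $\{x_n\}$ converges weakly to a solution [16, Theorem 3.4]. To obtain norm convergence, the authors of [16] pass to a viscosity method. They give no example showing that a modification is needed.

For nonlinear iterations, failures of norm convergence go back to Genel and Lindenstrauss [7] and Hundal [9]. Linear iterations usually behave better. Baillon, Bruck and Reich [1] proved norm convergence of the averaged iterates of a linear nonexpansive operator. Bauschke and Gao [3] and, recently, Bartz, Bauschke and Gao [2] allowed variable relaxation parameters in $[0,1]$. Adaptive steps for self-adjoint normal equations are treated in [11, 17]. These results do not cover (1.2), whose steps may be unbounded and whose direction need not be a gradient. On the negative side, Paszkiewicz [15] and Kopecká and Müller [12] constructed products of finitely many orthogonal projections that do not converge in norm. Their examples use a specially chosen order of switching between different operators.

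In the present paper, we study (1.2) for affine data and prove the following.

- If $|\eta_n-\eta_*|\leqslant\delta_n$ and the series in the abstract diverges, then $x_n\to P_\Omega x_1$ (Theorem 3.5). This includes constant $\eta_n$.
- If $|\eta_n-\eta_m|\geqslant\delta_n$ for all $m<n$ and the same series converges, then norm convergence fails on some linear problem (Theorem 3.6). The admissible parameters are prescribed in advance. Even $\eta_n=\eta_*+a/n!$ is covered.
- If $v_n$ is divided by $1+\eta_n$, then norm convergence holds for all admissible parameters (Theorem 3.9).

The first two results give the exact threshold (Corollary 3.7). It is a feature of the self-adaptive rule: once the steps are capped, $\sum(\eta_n-\eta_*)^2<\infty$ suffices (Remark 3.10).

As in [9, 12, 15], our orbit travels through an orthonormal sequence with little loss of norm. We fit operators to it by divided differences, as in Loewner matrix interpolation [14], with the Ishikawa parameters as the nodes.

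## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. The letter $c$ denotes positive constants that may change from line to line but do not depend on the running indices.

DEFINITION 2.1. An operator $S$ is *quasi-pseudo-contractive* if $\|Sy-p\|^2\leqslant\|y-p\|^2+\|Sy-y\|^2$, or equivalently $\langle y-Sy,y-p\rangle\geqslant0$, for all $y$ and all $p\in Fix(S)$. A linear operator $M$ is *monotone* if $\langle Mx,x\rangle\geqslant0$ for all $x$.

The resolvent $T_rx$ is the point $z\in C$ satisfying

$$\Theta(z,y)+\psi(z,y)-\psi(z,z)+\tfrac1r\langle y-z,z-x\rangle\geqslant0,\quad\forall y\in C.$$

We assume that $\Theta,\psi$ satisfy the hypotheses of [16, Lemma 2.8], that $F$ is $\alpha$-inverse strongly monotone, and that $0<r<2\alpha$. The only consequence we use is that $U=T_r(I-rF):C\to C$ is nonexpansive and that its fixed points are the solutions of (1.1) [16, Remark 3.1 and (3.6)].

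DEFINITION 2.2. The split problem is *affine* if $C$ is a closed affine subspace and $U$ and $S$ are affine.

LEMMA 2.3. *Let $M$ be a bounded monotone linear operator and $J_t=(I+tM)^{-1}$, $t>0$. Then:*

(i) $\|M^*x\|\leqslant\|Mx\|+2\sqrt{\|M\|\langle Mx,x\rangle}$;

(ii) *$J_t$ commutes with $M$, $\|J_t\|\leqslant1$, $\|x-J_tx\|\leqslant t\|Mx\|$ and $t\langle MJ_t^*x,J_t^*x\rangle\leqslant\|x\|^2$;*

(iii) *$J_tx\to0$ as $t\to\infty$ whenever $x\perp\ker M^*$.*

*Proof.* Since $M+M^*$ is positive semidefinite, $\|(M+M^*)x\|^2\leqslant4\|M\|\langle Mx,x\rangle$, which gives (i). The Lax–Milgram theorem gives the existence of $J_t$ and $\|J_t\|\leqslant1$. The rest of (ii) follows from $I-J_t=tJ_tM$ and from $t\langle My,y\rangle=\langle x-y,y\rangle$ for $y=J_t^*x$. Finally, $\|J_tM\|\leqslant2/t$, so (iii) holds on the range of $M$ and hence on its closure. □

DEFINITION 2.4. A *gauge* is a nonincreasing sequence $\{\delta_n\}\subset(0,1]$. Put $\ell_n=\log\log(3/\delta_n)>0$. The gauge is *fast* if $\sum\ell_n^2/n^2=\infty$, and *slow* otherwise.

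Every fast gauge tends to zero.

LEMMA 2.5. *Let $\{\delta_n\}$ be a gauge.*

(i) *If there are positive integers $m_1<m_2<\cdots$ with $\sum(m_{j+1}-m_j)^{-1}<\infty$ and $\ell_{m_j}=O(j)$, then the gauge is slow.*

(ii) *If the gauge is slow and $\varepsilon>0$, then there are integers $1=n_1<n_2<\cdots$ such that*

$$\sum_j\frac1{n_{j+1}-n_j}\leqslant\varepsilon,\qquad n_j\leqslant c2^j,\qquad\delta_{n_j}\geqslant\exp\big(-c(3/2)^j\big).\tag{2.1}$$

*Proof.* (i) Put $a_k=(m_{j+1}-m_j)^{-1}$ for $m_j\leqslant k<m_{j+1}$, and $a_k=0$ for $k<m_1$. Then $\sum a_k^2<\infty$. Since $\ell_n$ is nondecreasing, $\ell_n\leqslant c(1+a_1+\cdots+a_n)$. Now apply Hardy's inequality [8, Theorem 326]:

$$\sum_n\Big(\frac{a_1+\cdots+a_n}n\Big)^2\leqslant4\sum_na_n^2 .$$

(ii) Put $b_i=\lceil3\ell_{2^{i+2}}\rceil$. Grouping $\sum\ell_n^2/n^2$ dyadically gives $\sum b_i^22^{-i}<\infty$. Take $i_0$ large and let $[1,2^{i_0})$ be the first block of integers. For $i\geqslant i_0$, divide $[2^i,2^{i+1})$ into $b_i$ blocks of length at least $2^{i-1}/b_i$. The reciprocals of all block lengths have sum at most

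$$(2^{i_0}-1)^{-1}+2\sum_{i\geqslant i_0}b_i^22^{-i},$$

which is at most $\varepsilon$ for large $i_0$.

Let $n_j$ be the first integer of the $j$-th block. If $2^i\leqslant n_j<2^{i+1}$ with $i>i_0$, then $j\geqslant i-i_0$ and $j\geqslant b_{i-1}\geqslant3\ell_{n_j}$. Since $e^{1/3}<3/2$, (2.1) follows. □

## 3. Main results

In this section, the assumptions of Section 2 are in force, $S$ is $L$-Lipschitzian and quasi-pseudo-contractive with $L>1$, and $\Omega\neq\emptyset$. The problem is affine and the parameters are admissible. The demiclosedness of $I-S$ required in [16] is then automatic.

ALGORITHM 3.1 ([16, Algorithm 3.2]). Choose $x_1\in C$. Given $x_n$, compute $u_n,v_n,w_n$ by (1.2). Stop if $w_n=0$. Otherwise compute $x_{n+1}$ by (1.2).

Translate $P_\Omega x_1$ and $AP_\Omega x_1$ to the origins. Then $C$ and $\Omega$ are closed linear subspaces, $x_1\perp\Omega$, and

$$D=I-U\ \text{ on } C,\qquad G=I-S\ \text{ on } H_2$$

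are linear. Moreover, $G$ is monotone and $2\langle Dx,x\rangle\geqslant\|Dx\|^2$. For $s\in[\eta,\bar\eta]$ and $x\in C$, put

$$V_s=(1+s)G-sG^2,\qquad M_sx=Dx+P_CA^*V_sAx,$$

$$E(x)=\langle Dx,x\rangle+\langle GAx,Ax\rangle+\|GAx\|^2 .$$

Then $v_n=V_{\eta_n}Ax_n$ and $x_{n+1}=x_n-\tau_nM_{\eta_n}x_n$.

PROPOSITION 3.2. *Uniformly in $s,s'\in[\eta,\bar\eta]$ and $x,h\in C$,*

$$\eta\big(\|Dx\|^2+\|V_sAx\|^2\big)\leqslant2\langle M_sx,x\rangle,\qquad E(x)\leqslant c\langle M_sx,x\rangle,\tag{3.1}$$

$$\|M_sx\|+\|M_s^*x\|\leqslant c\sqrt{E(x)},\qquad\|(M_s-M_{s'})x\|\leqslant c|s-s'|\sqrt{E(x)},\tag{3.2}$$

$$|\langle G^2Ax,Ah\rangle|\leqslant c\sqrt{E(x)E(h)}.\tag{3.3}$$

*In particular, $\ker M_s=\ker M_s^*=\{x\in C:E(x)=0\}=\Omega$.*

*Proof.* For $y\in H_2$, put $g=Gy$, $y'=y-sg$ and $v=V_sy$. Then $v=sg+Gy'$ and $\|v-g\|=s\|Sg\|\leqslant sL\|g\|$. Hence

$$\begin{aligned}
2\langle v,y\rangle&=2s\langle g,y\rangle+2\langle Gy',y'\rangle+2s\langle v-sg,g\rangle\\
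&\geqslant2s\langle Gy,y\rangle+s\|v\|^2+s(1-2s-s^2L^2)\|g\|^2 .
\end{aligned}$$

The last term is nonnegative because $s\leqslant\bar\eta$. Also $\|v\|\geqslant(1-\bar\eta L)\|g\|$ and $\bar\eta L<1$. Taking $y=Ax$ gives (3.1).

By Lemma 2.3(i), each of $\|Dx\|$, $\|D^*x\|$, $\|GAx\|$ and $\|G^*Ax\|$ is at most $c\sqrt{E(x)}$. This gives (3.2) and (3.3). □

It follows that $x_n\perp\Omega$ for every $n$. If the algorithm stops at $x_n$, then $x_n\in\Omega$, so $x_n=0=P_\Omega x_1$. In the convergence statements below, we therefore assume that it does not stop. Then $E(x_n)>0$ for all $n$.

PROPOSITION 3.3. *The sequence $\{\|x_n\|\}$ is eventually nonincreasing, $E(x_n)\to0$, $x_n\rightharpoonup0$, and*

$$R_n:=\sum_{k\geqslant n}\big(\tau_kE(x_k)+\|x_{k+1}-x_k\|^2\big)\to0 .$$

*Proof.* By (3.1),

$$\|x_{n+1}-x_n\|^2\leqslant\tau_n^2\|w_n\|^2\leqslant\lambda_n\tau_nQ_n\leqslant\frac{2\lambda_n}\eta\tau_n\langle M_{\eta_n}x_n,x_n\rangle .$$

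Therefore

$$\|x_{n+1}\|^2\leqslant\|x_n\|^2-2\Big(1-\frac{\lambda_n}\eta\Big)\tau_n\langle M_{\eta_n}x_n,x_n\rangle .$$

Condition $(C_2)$ and (3.1) give the eventual monotonicity and $R_1<\infty$. Since $\tau_n\geqslant\lambda_n/(1+\|A\|^2)$, we get $E(x_n)\to0$, and so $M_\eta x_n\to0$. Every weak cluster point thus lies in $\Omega\cap\Omega^\perp=\{0\}$. □

Write $\rho=\lim\|x_n\|$ and $t_n=\sum_{k<n}\tau_k$. If norm convergence fails, then $t_n$ is constrained from both sides.

PROPOSITION 3.4. *Suppose that $\rho>0$.*

(i) *If $\eta_*\in[\eta,\bar\eta]$ and a gauge satisfies $|\eta_n-\eta_*|\leqslant\delta_n$ for all large $n$, then $\liminf\delta_nt_n^2>0$.*

(ii) *Let $\Gamma_j=\exp(3^j)$, and let $n_j$ be the first index with $E(x_{n_j})\leqslant1/\Gamma_j$. Then $t_{n_j}\leqslant R_1\Gamma_j$. For some $j_0$, the sequence $\{n_j\}_{j\geqslant j_0}$ is strictly increasing and $\sum_{j\geqslant j_0}(n_{j+1}-n_j)^{-1}<\infty$.*

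*Proof.* (i) Let $M=M_{\eta_*}$ and $J_t=(I+tM)^{-1}$. Since $\langle J_tMx_k,J_tx_k\rangle\geqslant0$, expanding the square and using (3.2) gives

$$\|J_tx_{k+1}\|^2\leqslant\|J_tx_k\|^2+c\tau_k|\eta_k-\eta_*|\sqrt{E(x_k)}+\|x_{k+1}-x_k\|^2,\tag{3.4}$$

with $c$ independent of $t$. By (3.1), (3.2) and Lemma 2.3(ii),

$$\|M_s^*J_t^*h\|\leqslant c\sqrt{E(J_t^*h)}\leqslant ct^{-1/2}\|h\| .$$

Thus $\|J_tM_s\|\leqslant ct^{-1/2}$, and summing the first $n-1$ steps yields

$$\|J_tx_n\|\leqslant\|J_tx_1\|+c\,t_nt^{-1/2}.\tag{3.5}$$

Fix $\varepsilon\in(0,1)$ and a large $n$, and take $t=1/\delta_n$. Let $m\geqslant n$ be the first index with $\sqrt{E(x_m)}\leqslant\varepsilon\delta_n$. For $n\leqslant k<m$,

$$|\eta_k-\eta_*|\sqrt{E(x_k)}\leqslant\delta_n\sqrt{E(x_k)}\leqslant E(x_k)/\varepsilon .$$

So (3.4) gives $\|J_tx_m\|^2\leqslant\|J_tx_n\|^2+cR_n/\varepsilon$. Also $\|x_m-J_tx_m\|\leqslant t\|Mx_m\|\leqslant c\varepsilon$. Together with (3.5), this shows that

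$$\rho\leqslant\|x_m\|\leqslant c\varepsilon+\|J_{1/\delta_n}x_1\|+c\,t_n\sqrt{\delta_n}+c\sqrt{R_n/\varepsilon},$$

with $c$ independent of $n$ and $\varepsilon$. If $\delta_nt_n^2\to0$ along a subsequence, then $\delta_n\to0$, and Lemma 2.3(iii) gives $\rho\leqslant c\varepsilon$. As $\varepsilon$ is arbitrary, this contradicts $\rho>0$.

(ii) For $k<n_j$ we have $1<\Gamma_jE(x_k)$, so $t_{n_j}\leqslant R_1\Gamma_j$. By (3.2) and $\Gamma_{j+1}=\Gamma_j^3$,

$$|\langle x_{n_j}-x_1,x_{n_{j+1}}\rangle|\leqslant\sum_{k<n_j}\tau_k\|x_k\|\,\|M_{\eta_k}^*x_{n_{j+1}}\|\leqslant c\,\Gamma_j\Gamma_{j+1}^{-1/2}\to0 .$$

Since $n_j\to\infty$ and $x_n\rightharpoonup0$, it follows that $\langle x_{n_j},x_{n_{j+1}}\rangle\to0$. Hence, for large $j$,

$$\rho^2\leqslant\|x_{n_{j+1}}-x_{n_j}\|^2\leqslant(n_{j+1}-n_j)\sum_{n_j\leqslant k<n_{j+1}}\|x_{k+1}-x_k\|^2 .$$

The claim follows because $R_1<\infty$. □

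THEOREM 3.5. *Let the problem be affine and solvable, let the parameters be admissible, and let $\{\delta_n\}$ be a fast gauge. Suppose that one of the following holds:*

(a) *there is $\eta_*$ with $|\eta_n-\eta_*|\leqslant\delta_n$ for all large $n$;*

(b) *$Q_n\leqslant\delta_n$ for all large $n$.*

*Then the sequence generated by Algorithm 3.1 converges in norm to $P_\Omega x_1$.*

*Proof.* Suppose that $\rho>0$, and take $n_j$ from Proposition 3.4(ii). In case (a), $\eta_*=\lim\eta_n\in[\eta,\bar\eta]$, and Proposition 3.4 gives, for large $j$,

$$1/\delta_{n_j-1}\leqslant1/\delta_{n_j}\leqslant c\,t_{n_j}^2\leqslant c\,\Gamma_j^2 .$$

In case (b), (3.1) gives $E(x_n)\leqslant c\|w_n\|\leqslant c\sqrt{Q_n}$. Since $E(x_{n_j-1})>1/\Gamma_j$, we again have $1/\delta_{n_j-1}\leqslant c\Gamma_j^2$.

In both cases $\ell_{n_j-1}=O(j)$. Lemma 2.5(i), applied to a tail of $\{n_j-1\}$, shows that the gauge is slow. This is a contradiction. □

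Next, we show that neither part of Theorem 3.5 extends to any slow gauge.

THEOREM 3.6. *Let $L>1$, $r>0$ and admissible sequences $\{\eta_n\}$, $\{\lambda_n\}$ be given. Suppose that a slow gauge satisfies*

$$|\eta_n-\eta_m|\geqslant\delta_n\quad\text{whenever }m<n.\tag{3.6}$$

*Then there is a problem in separable Hilbert spaces such that:*

(1) *$C=H_1$, $F=0$, $\psi=0$, and $\Theta(x,y)=\langle\Lambda x,y-x\rangle$ with $\Lambda$ bounded, linear and monotone;*

(2) *$S$ is linear, $L$-Lipschitzian and quasi-pseudo-contractive, and $\Omega=\{0\}$;*

(3) *for some unit vector $x_1$, Algorithm 3.1 does not stop, and $\|x_n\|\geqslant3/4$ and $Q_n\leqslant\delta_n$ for all $n$.*

*Proof.* We first prescribe $x_n$, $w_n$ and $\tau_n$, and then construct data that produce them.

*Step 1: the orbit.* Let $\lambda=\inf\lambda_n\in(0,1)$. For $\varepsilon\in(0,1)$, take $\{n_j\}$ from Lemma 2.5(ii). Put $N_j=n_{j+1}-n_j$ and $I_j=\{n_j,\dots,n_{j+1}-1\}$. Let $\{f_j\}\cup\{g_n\}$ be an orthonormal system. For $n=n_j+k\in I_j$, define the unit vector

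$$\hat x_n=\sqrt{1-\frac{\varepsilon^2}{n^2}}\Big(\cos\frac{\pi k}{2N_j}\,f_j+\sin\frac{\pi k}{2N_j}\,f_{j+1}\Big)+\frac\varepsilon n\,g_n .$$

Then $h_n=\|\hat x_{n+1}-\hat x_n\|$ satisfies $0<h_n\leqslant\pi/(2N_j)+4\varepsilon/n$. By (2.1), we can fix $\varepsilon$ so small that $\sum h_n^2\leqslant\lambda^2/16$. Set

$$\gamma_n=\frac{4h_n^2}\lambda,\qquad\rho_n=\prod_{k<n}(1-\gamma_k),\qquad x_n=\rho_n\hat x_n,\qquad p_n=x_n-x_{n+1}.$$

We have $\gamma_n\leqslant h_n\leqslant1/4$ and $\sum\gamma_n\leqslant1/4$. Thus $\|x_1\|=1$, $3/4\leqslant\|x_n\|\leqslant1$ and $x_n\rightharpoonup0$. Direct computation gives

$$\langle p_n,x_n\rangle=\rho_n^2\big(\gamma_n+\tfrac12(1-\gamma_n)h_n^2\big),\qquad\|p_n\|^2=\rho_n^2\big(\gamma_n^2+(1-\gamma_n)h_n^2\big),$$

and hence

$$\frac2\lambda\|p_n\|^2\leqslant\langle p_n,x_n\rangle\leqslant\frac6\lambda\|p_n\|^2 .\tag{3.7}$$

Let $H_1$ be the closed linear span of $\{x_n\}$, and let $x_n^*$ be the orthogonal projection of $ng_n/(\varepsilon\rho_n)$ onto $H_1$. Then $\langle x_n,x_n^*\rangle=1$, $\langle x_m,x_n^*\rangle=0$ for $m\neq n$, and $\|x_n^*\|\leqslant cn$. Since $\langle p_n,x_n^*\rangle=1$, we also have $1/\|p_n\|\leqslant cn$.

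*Step 2: the step sizes.* Let $\omega>0$ be a large number, to be chosen in Step 3. The constants $c$ will not depend on $\omega$. Put $\theta_j=\exp(-\omega(3/2)^j)$ for $j\geqslant0$, and $\sigma_n=\theta_j$ for $n\in I_j$. Define

$$\tau_n=\frac{\langle p_n,x_n\rangle}{\sigma_n},\qquad w_n=\frac{p_n}{\tau_n}\neq0,\qquad q_n=\frac{\tau_n\|w_n\|^2}{\lambda_n}.$$

With $\kappa=\lambda/(6\sup\lambda_n)\in(0,1/6]$, (3.7) gives

$$\langle w_n,x_n\rangle=\sigma_n,\qquad\|w_n\|\leqslant cn\sigma_n,\qquad\kappa\sigma_n\leqslant q_n\leqslant\sigma_n/2 .\tag{3.8}$$

*Step 3: interpolation of the directions.* Put $a_{nm}=\langle w_n,x_m\rangle$ and $k^0_{nn}=k^1_{nn}=0$. For $m\neq n$, put

$$k^0_{nm}=-\frac{(1+\eta_m)a_{nm}+(1+\eta_n)a_{mn}}{\eta_n-\eta_m},\qquad k^1_{nm}=\frac{a_{nm}+a_{mn}}{\eta_n-\eta_m}.$$

Both matrices are antisymmetric, and

$$k^0_{nm}+(1+\eta_n)k^1_{nm}=a_{nm}\qquad(m\neq n).\tag{3.9}$$

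Let $n\in I_j$. The vectors $x_n$ and $w_n$ lie in the span of $f_j,f_{j+1},g_n,g_{n+1}$. So $a_{nm}=a_{mn}=0$ unless $m\in I_{j-1}\cup I_j\cup I_{j+1}$, where $I_0=\emptyset$. For such $m\neq n$ we have $m,n<n_{j+2}\leqslant c2^j$. By (3.8), (3.6) and (2.1),

$$|a_{nm}|+|a_{mn}|\leqslant c2^j\theta_{j-1},\qquad|\eta_n-\eta_m|\geqslant\delta_{n_{j+2}}\geqslant\exp\big(-c(3/2)^j\big).$$

Absorbing the powers of $2^j$ into the exponential, we obtain

$$b_n:=\sum_m\big(|k^0_{nm}|+|k^1_{nm}|\big)\|x_m^*\|\leqslant\theta_{j-1}\exp\big(c(3/2)^j\big).$$

Since $\theta_{j-1}^2/\theta_j=\exp(-\frac\omega3(3/2)^j)$, it follows that

$$\mu:=\sum_n\sigma_n\|x_n^*\|^2+\sum_n\frac{b_n^2}{\sigma_n}\leqslant\sum_{j\geqslant1}\exp\Big(\big(c-\tfrac\omega3\big)(3/2)^j\Big).$$

The right side tends to $0$ as $\omega\to\infty$. Fix $\omega$ so large that

$$15\mu\leqslant\kappa,\qquad1+\mu^2\leqslant L^2,\qquad\sigma_n\leqslant\delta_n\ \text{ for all }n.\tag{3.10}$$

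The last requirement can be met because $\delta_n\geqslant\delta_{n_{j+1}}\geqslant\exp(-c(3/2)^j)$ for $n\in I_j$.

Define operators on $H_1$ by

$$\Sigma x=\sum_n\sigma_n\langle x,x_n^*\rangle x_n^*,\qquad K_ix=\sum_{n,m}k^i_{nm}\langle x,x_n^*\rangle x_m^*\quad(i=0,1).$$

By the Cauchy–Schwarz inequality, these series converge absolutely in operator norm, and

$$\|\Sigma\|\leqslant\mu,\qquad\|K_i\|\leqslant\mu,\qquad\|K_ix\|^2\leqslant\mu\langle\Sigma x,x\rangle .\tag{3.11}$$

The operator $\Sigma$ is self-adjoint and positive semidefinite, and $K_i^*=-K_i$. Moreover,

$$\big(\Sigma+K_0+(1+\eta_n)K_1\big)x_n=w_n .\tag{3.12}$$

Indeed, both sides belong to $H_1$, and by (3.8) and (3.9) they have the same inner product with every $x_m$.

*Step 4: the data.* Let $\xi_n\in[0,\sigma_n/2]$ be numbers to be chosen in Step 5, and put $\Pi x=\sum_n\xi_n\langle x,x_n^*\rangle x_n^*$. Then $0\leqslant\Pi\leqslant\Sigma/2$. Set $H_2=H_1\oplus H_1\oplus H_1$ and

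$$Ax=\big(x,\ K_1x/\sqrt2,\ \Pi^{1/2}x\big),\qquad S=(I-K_1)\oplus(-I)\oplus0,$$

$$D=K_0+\Sigma-\Pi-K_1^*K_1 .$$

The operator $G=I-S=K_1\oplus2I\oplus I$ is monotone, so $S$ is quasi-pseudo-contractive. Also $\|S\|^2\leqslant1+\mu^2\leqslant L^2$.

By (3.11),

$$\|Dx\|^2\leqslant9\mu\langle\Sigma x,x\rangle,\qquad\langle Dx,x\rangle\geqslant\big(\tfrac12-\mu\big)\langle\Sigma x,x\rangle .\tag{3.13}$$

As $\mu\leqslant1/90$, we have $\|D\|<1$ and $\langle Dx,x-Dx\rangle\geqslant0$. Therefore $\Lambda=r^{-1}D(I-D)^{-1}$ is bounded and monotone. With $C,F,\psi,\Theta$ as in (1),

$$U=T_r=(I+r\Lambda)^{-1}=I-D .$$

These bifunctions satisfy the hypotheses of [16, Lemma 2.8], and the compact set in its coercivity condition can be taken to be $\{T_rx\}$. Finally,

$$V_s=\big((1+s)K_1+sK_1^*K_1\big)\oplus2(1-s)I\oplus I,$$

so that

$$M_s=D+A^*V_sA=\Sigma+K_0+(1+s)K_1 .$$

By (3.12), the direction that the algorithm computes at $x_n$ in step $n$ is $w_n$, for every choice of $\{\xi_n\}$.

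*Step 5: matching the step sizes.* We have $\Pi x_n=\xi_nx_n^*$ and $\|\Pi^{1/2}x_n\|^2=\xi_n$. Hence the residual at $x_n$ is $Q_n=\xi_n+\phi_n(\xi_n)$, where

$$\begin{aligned}
\phi_n(\xi)={}&\|(K_0+\Sigma-K_1^*K_1)x_n-\xi x_n^*\|^2\\
&+\|(1+\eta_n)K_1x_n+\eta_nK_1^*K_1x_n\|^2+2(1-\eta_n)^2\|K_1x_n\|^2 .
\end{aligned}$$

This continuous function does not involve $\xi_m$ for $m\neq n$. By (3.11), (3.13) and $\eta_n<1/2$, we have $0\leqslant\phi_n\leqslant15\mu\sigma_n$ on $[0,\sigma_n/2]$. By (3.8) and (3.10), $\xi+\phi_n(\xi)$ is therefore at most $q_n$ at $\xi=0$ and at least $q_n$ at $\xi=\sigma_n/2$.

Choose each $\xi_n$ so that $Q_n=q_n$. The algorithm then takes the step size $\lambda_nq_n/\|w_n\|^2=\tau_n$ and moves from $x_n$ to $x_n-p_n=x_{n+1}$. Since $q_n\leqslant\sigma_n\leqslant\delta_n$, assertion (3) holds.

It remains to identify $\Omega$, which contains $0$. If $h\in\Omega$, then $M_s^*h=0$ by Proposition 3.2, so $\langle x_n,h\rangle$ does not depend on $n$. It is zero because $x_n\rightharpoonup0$. The $x_n$ span a dense subspace of $H_1$, so $h=0$. □

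COROLLARY 3.7. *Fix $L>1$, numbers $0<\eta\leqslant\eta_*<\bar\eta$, and a positive sequence $\{\lambda_n\}$ satisfying $(C_2)$. Call a sequence $\{\eta_n\}$ satisfying $(C_1)$* safe *if Algorithm 3.1 converges in norm or stops, from every initial point, on every solvable affine problem with $L$-Lipschitzian $S$. Let $0<a<\bar\eta-\eta_*$.*

(i) *Given a gauge $\{\delta_n\}$, all sequences satisfying $(C_1)$ and $|\eta_n-\eta_*|\leqslant\delta_n$ are safe if and only if the gauge is fast.*

(ii) *For $\beta>0$, the sequence $\eta_*+a\exp(-e^{n^\beta})$ is safe if and only if $\beta\geqslant1/2$.*

(iii) *None of the sequences $\eta_*+a/n$, $\eta_*+a2^{-n}$ and $\eta_*+a/n!$ is safe.*

*Proof.* (i) Sufficiency is Theorem 3.5. If the gauge is slow, put $\delta_n'=a2^{-n}\delta_n$ and $\eta_n=\eta_*+\delta_n'$. Then $\eta_m-\eta_n\geqslant\delta_n'$ for $m<n$. Since $\log\log(3/\delta_n')\leqslant\ell_n+\log(cn)$, the gauge $\{\delta_n'\}$ is slow, and Theorem 3.6 applies.

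(ii) Put $d_n=\exp(-e^{n^\beta})$. For $\beta\geqslant1/2$, the gauge $\{d_n\}$ is fast. For $\beta<1/2$ and $n\geqslant2$,

$$d_{n-1}-d_n\geqslant d_n\big(n^\beta-(n-1)^\beta\big)\geqslant\beta d_n/n .$$

So (3.6) holds with $\delta_n=a\beta d_n/n$. This gauge has $\ell_n=O(n^\beta)$ and is slow.

(iii) Condition (3.6) holds with the slow gauges $a/n^2$, $a2^{-n}$ and $a/n!$, respectively. □

Condition (3.6) requires distinct parameters, so we do not classify every individual sequence. For instance, nonconstant periodic sequences are not covered.

The construction exploits the factor $1+\eta_n$ in (3.12), which changes the relative weight of two skew-adjoint operators. The next algorithm removes that factor.

ALGORITHM 3.8. Proceed as in Algorithm 3.1, with $v_n$ replaced by $v_n/(1+\eta_n)$ in both $w_n$ and $Q_n$.

THEOREM 3.9. *Let the problem be affine and solvable, and let the parameters be admissible. Then Algorithm 3.8 converges in norm to $P_\Omega x_1$. So does Algorithm 3.1, provided that the linear part of $U$ or of $S$ is self-adjoint.*

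*Proof.* Put

$$\widetilde V_s=\frac{V_s}{1+s}=G-\frac s{1+s}G^2,\qquad\widetilde M_s=D+P_CA^*\widetilde V_sA .$$

Since $1\leqslant1+s\leqslant2$, the proofs of Propositions 3.2 and 3.3 apply to $\widetilde V_s$, $\widetilde M_s$ and Algorithm 3.8. Let $M=\widetilde M_\eta$. In all three cases, the iteration can be written as

$$x_{k+1}=x_k-\tau_k'(M+B_k)x_k,\qquad|\langle B_kx,h\rangle|\leqslant c\sqrt{E(x)E(h)},\tag{3.14}$$

with $\tau_k\leqslant\tau_k'\leqslant2\tau_k$, as follows.

- For Algorithm 3.8, take $\tau_k'=\tau_k$. Then $B_k$ is a multiple of $P_CA^*G^2A$.
- If $D=D^*$, take $\tau_k'=(1+\eta_k)\tau_k$. Then $B_k$ is a combination of $D$ and $P_CA^*G^2A$.
- If $G=G^*$, take $\tau_k'=\tau_k$. Then $B_k$ is a combination of $P_CA^*GA$ and $P_CA^*G^2A$.

The coefficients are bounded. So the estimate in (3.14) follows from (3.3) and the Cauchy–Schwarz inequality for nonnegative symmetric forms.

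Fix $n$. Put $z_n=0$, and define $z_{k+1}$ for $k\geqslant n$ by the implicit equation

$$z_{k+1}-z_k=-\tau_k'(Mz_{k+1}+B_kx_k).$$

Taking the inner product with $2z_{k+1}$ and using (3.1), (3.14) and Young's inequality, we get

$$\|z_{k+1}\|^2-\|z_k\|^2\leqslant-2\tau_k'\langle Mz_{k+1}+B_kx_k,z_{k+1}\rangle\leqslant c\tau_kE(x_k).$$

Thus $\|z_k\|^2\leqslant cR_n$ for $k\geqslant n$.

Put $y_k=x_k-z_k$ and $a_k=x_k-z_{k+1}$. Then $y_{k+1}-y_k=-\tau_k'Ma_k$ and $y_{k+1}-a_k=x_{k+1}-x_k$. With $J_t=(I+tM)^{-1}$,

$$\begin{aligned}
\|J_ty_{k+1}\|^2-\|J_ty_k\|^2&=-2\tau_k'\langle MJ_ta_k,J_ta_k\rangle+\|J_t(y_{k+1}-a_k)\|^2-\|J_t(y_k-a_k)\|^2\\
&\leqslant\|x_{k+1}-x_k\|^2 .
\end{aligned}$$

Consequently, $\|J_tx_k\|\leqslant\|J_tx_n\|+c\sqrt{R_n}$ for all $k\geqslant n$, with $c$ independent of $t$. Since $\|x_k-J_tx_k\|\leqslant t\|Mx_k\|\to0$ as $k\to\infty$, we obtain

$$\lim_{k\to\infty}\|x_k\|\leqslant\|J_tx_n\|+c\sqrt{R_n}.$$

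Let $t\to\infty$, using Lemma 2.3(iii), and then let $n\to\infty$. □

REMARK 3.10. Replace $\tau_n$ in Algorithm 3.1 by $\min\{\tau_n,\bar\tau\}$, where $\bar\tau>0$. For small $\bar\tau$, this is a constant step. The proofs of Proposition 3.3 and of (3.4) are unchanged. If $\sum(\eta_n-\eta_*)^2<\infty$, then summing (3.4) and using the Cauchy–Schwarz inequality gives

$$\rho^2\leqslant\|J_tx_n\|^2+c\sqrt{R_n}+R_n .$$

Letting $t\to\infty$ and then $n\to\infty$ shows that $\rho=0$. Thus, on the counterexamples behind Corollary 3.7(ii) and (iii), the capped method converges in norm with the same parameters and the same initial point.
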